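# When Can Surrogate Set Classification Be Trained? A Critical Margin of 1/5 and the Exact Worst-Case Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate set classification (SSC) learns a binary classifier from $m$ unlabeled (U) sets by predicting the set index through a fixed transition layer. Its risk is nonnegative, and its minimizer is the correct classifier. We ask whether gradient descent finds that classifier when data are unlimited, the class priors are exact, and the classes are linearly separable. The answer has a sharp threshold. If every U set contains both classes, gradient descent always succeeds when the margin exceeds $1/5$, and it can fail forever at every smaller margin, whatever the number of sets and their priors. Adding a pure set of one class raises the threshold to $1/3$. We also determine the worst-case error of the trained classifier exactly. It is about 23% for priors spread evenly over $[0.1,0.9]$, and the same error occurs for SGD, full-batch Adam, and randomly initialized two-layer ReLU networks. Finally, we characterize the classifier-consistent losses that never fail in this way, and give a bounded nonnegative one with a polynomial training guarantee.

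## 1. Introduction

In U$^m$ classification, a learner receives $m$ unlabeled sets and the proportion of positives in each. Unbiased risk estimators solve this problem, but their training risk can become negative, which has been linked to overfitting (Lu et al., 2019; 2020). Lu et al. (2021) proposed SSC as an alternative. It passes a sigmoid output through a linear-fractional layer and applies the cross-entropy loss to the set index. They proved that the minimizer of this risk is the true class posterior, and they bounded the estimation error of the empirical minimizer.

Both guarantees concern global minimizers. The transition layer, however, makes the loss bounded, and hence nonconvex even for a linear model. This suggests a question: *for which U sets and which data does training reach the classifier that SSC identifies, and how wrong can the result be otherwise?*

We study this question on separable data. There the linear model has no stationary points at all, and moving along a true separator always decreases the risk. Gradient descent can nevertheless go to infinity in a wrong direction. Our contributions are as follows.

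- **When training fails.** We find the critical margin of SSC. It is $1/5$, $1/3$ or $0$, according to whether pure sets are available for neither class, one class or both. These values come from one formula for general classifier-consistent losses.
- **How badly it fails.** We determine, up to its boundary, the set of false negative and false positive rates at which training from zero can end. The failure persists under early stopping, momentum, weight decay and stochastic gradients, and it extends to ReLU networks with both layers trained.
- **How to prevent it.** We show that nonnegativity of the loss is compatible with trainability, by changing only the proper loss that follows the transition layer.

## 2. Problem Setup and Related Work

### 2.1 Learning from Multiple Sets of U Data

Let $(x,y)\sim\mathcal D$, where $\|x\|\le1$, $y\in\{\pm1\}$ and $\pi_{\mathcal D}=P(y=+1)\in(0,1)$. Write $p_{\rm p},p_{\rm n}$ for the class-conditional distributions. A training example $(x,\bar y)\sim\bar{\mathcal D}$ has set index $\bar y=j$ with probability $\rho_j>0$, and then
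$$x\sim\pi_jp_{\rm p}+(1-\pi_j)p_{\rm n}.$$
The priors $\pi_1,\dots,\pi_m$ are known and not all equal. Set $j$ is *pure* if $\pi_j\in\{0,1\}$. Put
$$\bar\pi=\sum_j\rho_j\pi_j,\quad \mu_j=\frac{\rho_j\pi_j}{\bar\pi},\quad \nu_j=\frac{\rho_j(1-\pi_j)}{1-\bar\pi},\quad U=\frac{\bar\pi}{\pi_{\mathcal D}},\quad V=\frac{1-\bar\pi}{1-\pi_{\mathcal D}}.$$
Let $\sigma$ be the sigmoid and $z$ the logit produced by the model. The transition layer of Lu et al. (2021) can be written as
$$T_j(\sigma(z))=q\mu_j+(1-q)\nu_j,\qquad q=q(z)=\sigma\big(z+\log(U/V)\big).$$
The SSC loss is $\ell(z,j)=-\log T_j(\sigma(z))$.

### 2.2 Training on Separable Data

We say that $\mathcal D$ has *margin* $\gamma$ if some unit vector $u$ satisfies $y\langle u,x\rangle\ge\gamma$ almost surely. It is *separable* if this holds for some $\gamma>0$.

Except in Theorem 6, the logit is $\langle w,x\rangle$. Gradient descent (GD) is the iteration
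$$w_{t+1}=w_t-h\nabla R(w_t),\qquad R(w)=\mathbb E_{\bar{\mathcal D}}\,\ell(\langle w,x\rangle,\bar y).$$
Stochastic gradient descent (SGD) uses one fresh example from $\bar{\mathcal D}$ per step. The error is $\mathrm{err}(w)=P(y\langle w,x\rangle\le0)$, and the class-wise errors are $\alpha_y(w)=P(y\langle w,x\rangle\le0\mid y)$.

Throughout, $(\rho_j,\pi_j)_j$ and $\pi_{\mathcal D}$ are fixed. Worst cases are taken only over $p_{\rm p}$ and $p_{\rm n}$.

### 2.3 Related Work

**Loss correction.** SSC is related to the posterior transformation of Menon et al. (2015) and the forward correction of Patrini et al. (2017). Toner and Storkey (2023) and Feng et al. (2026) study how forward correction fails by fitting noisy training labels. The failure studied here occurs at the population level.

**Gradient descent on separable data.** It is classical that a sigmoid unit trained with squared error can fail (Wittner and Denker, 1987; Brady et al., 1989; Sontag and Sussmann, 1989; Auer et al., 1995). Standard convergence results assume that the loss derivative stays away from zero on badly misclassified points (Wittner and Denker, 1987; Soudry et al., 2018). Bounded losses violate this assumption. The single-neuron bounds of Frei et al. (2020) deteriorate exponentially with the range of the logits for a sigmoid. Long and Servedio (2010) show that convex losses can have bad *minimizers* under label noise, whereas minimizing our risk gives zero error. To our knowledge, neither a critical margin nor the exact worst-case error was known, even for the supervised sigmoid unit with squared error.

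**Noisy halfspaces.** Margin halfspaces can be learned efficiently from $\tilde O(\gamma^{-2}\varepsilon^{-2})$ examples under random classification noise (Diakonikolas et al., 2023) and under Massart noise (Chandrasekaran et al., 2024; Diakonikolas and Zarifis, 2024). Our repaired loss adapts the inverse-margin weighting of the last two papers. We do not improve this sample complexity.

## 3. Training Surrogate Set Classification

This section states the results. Their proofs are in Appendix A.

### 3.1 The Weight of a Classifier-consistent Loss

A loss $\ell(z,j)$ has *weight* $\omega$ if its derivative in $z$ satisfies
$$\sum_j\rho_j\pi_j\ell'(z,j)=-\pi_{\mathcal D}\,\sigma(-z)\omega(z),\qquad \sum_j\rho_j(1-\pi_j)\ell'(z,j)=(1-\pi_{\mathcal D})\,\sigma(z)\omega(z).\tag{1}$$
At a point with class posterior $\eta$, the pointwise risk then has derivative $\omega(z)(\sigma(z)-\eta)$. Conversely, if the pointwise risk is stationary at $\sigma(z)=\eta$ for every $\eta$, then (1) holds for some $\omega$. This is the usual weight representation of proper composite losses (Reid and Williamson, 2010).

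We call the loss *regular* if $\omega$ is positive, bounded and Lipschitz, and the limits
$$\lambda_\pm=\lim_{z\to\infty}-\frac{\log\omega(\pm z)}{z}$$
exist and are finite. For a regular loss, define
$$\psi_y(z)=\sigma(-z)\omega(yz),\qquad \varphi_y(z)=\int_z^\infty\psi_y,\qquad L(w)=\mathbb E_{\mathcal D}\,\varphi_y(y\langle w,x\rangle).$$
By (1), $R-L$ is constant. Moreover, $\mathrm{err}(w)\le L(w)/\min_y\varphi_y(0)$, and $\inf L=0$ on separable data. Let $\beta$ be a Lipschitz constant of $\psi_\pm$, and put $M_y=P(y)\varphi_y(-\infty)\in(0,\infty]$.

**Lemma 1.** *The SSC loss is regular and has the following properties.*

1. *$\lambda_+=0$ if some $\pi_j=0$, and $\lambda_+=1$ otherwise. Likewise, $\lambda_-=0$ if some $\pi_j=1$, and $\lambda_-=1$ otherwise. In all cases $\omega(\pm z)\asymp e^{-\lambda_\pm z}$ for $z\ge0$.*
2. *$M_+=\bar\pi\,\mathrm{KL}(\mu\|\nu)$ and $M_-=(1-\bar\pi)\,\mathrm{KL}(\nu\|\mu)$. In particular, $M_y<\infty$ if and only if $\lambda_{-y}=1$. If $\pi_{\mathcal D}=1/2$, then $L(0)$ is the mutual information between class and set index,*
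$$I=\bar\pi\,\mathrm{KL}(\mu\|\rho)+(1-\bar\pi)\,\mathrm{KL}(\nu\|\rho).$$
3. *$|\ell'|\le1$, and $\mathbb E_{\bar{\mathcal D}}\,\ell'(\langle w,x\rangle,\bar y)^2\le\mathbb E_{\mathcal D}\,\psi_y(y\langle w,x\rangle)$.*

### 3.2 The Critical Margin

Let $\lambda_{\min}\le\lambda_{\max}$ be the two numbers $\lambda_\pm$, and define
$$\gamma_{\rm c}=\frac{\lambda_{\max}}{2+2\lambda_{\min}+\lambda_{\max}}.$$

**Theorem 2 (Critical margin).** *Fix a regular loss and a step size $0<h\le1/\beta$.*

1. *If $\mathcal D$ has margin $\gamma>\gamma_{\rm c}$, then GD satisfies $L(w_t)\to0$ and $\mathrm{err}(w_t)\to0$, in every dimension and from every initial point.*
2. *If $0<\gamma<\min(\gamma_{\rm c},1/2)$, there is a distribution on three points of $\mathbb R^2$, with margin $\gamma$, on which GD from zero has the same positive error at every $t\ge1$.*

*In particular, GD succeeds on all separable data if and only if $\omega(z)=e^{-o(|z|)}$.*

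Combining this with Lemma 1 gives the answer for SSC.

**Corollary 3.** *The critical margin of SSC is $1/5$ if no set is pure, $1/3$ if exactly one class has a pure set, and $0$ if both classes do.*

The mechanism is as follows. Without pure sets, a correctly classified point with logit of size $z$ pulls on $w$ with force about $e^{-2z}$. The smallest such logit therefore grows like $\frac12\log t$. A misclassified point that is $K$ times as far from the boundary pulls with force about $t^{-K/2}$. For $K>2$ its total pull is finite, and such a configuration is possible up to margin $1/(2K+1)$. The first part of Theorem 2 shows that no other configuration, and no other trajectory, does worse.

A pure set strengthens the pull of some correctly classified points to $e^{-z}$, so that $K>1$ suffices. Hence there are data that SSC learns perfectly from mixed sets but never learns once a pure set is added. The estimation error bound of Lu et al. (2021), which they interpret as favoring purer sets, does not capture this effect.

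### 3.3 The Exact Worst-Case Error

A point that is abandoned on the wrong side eventually pays the largest possible loss. Since GD does not increase $L$, its limiting errors should satisfy
$$M_+\alpha_++M_-\alpha_-\le L(0),\tag{2}$$
with the convention $\infty\cdot0=0$. We show that this is the only constraint. The main step is a one-dimensional distribution on which the gradient points the same way at every scale.

**Lemma 4.** *For the SSC loss, let $(\alpha_+,\alpha_-)\in[0,1]^2$ satisfy (2) strictly. There are constants $v_0>0$ and $c_0,\tau\in(0,v_0/4]$, and a random variable $v$ with $v_0\le|v|\le1/2$ and $P(v<0\mid y)=\alpha_y$, such that*
$$\mathbb E[v\,\psi_y(z)]\ge c_0\,\mathbb E[\psi_y(z)]$$
*for every $s\ge0$ and every random variable $z$ with $|z-sv|\le\tau(1+s)$. If $\alpha_+=\alpha_-$, then $v$ is independent of $y$.*

For $\vartheta\in(0,1]$, a *$\vartheta$-descent sequence* is any sequence with $w_0=0$ and
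$$w_{t+1}=\kappa_tw_t+d_t,\qquad\kappa_t\ge0,\qquad\langle d_t,m_t\rangle\ge\vartheta\|d_t\|\|m_t\|,$$
where $m_t$ is a nonzero nonnegative combination of $-\nabla R(w_0),\dots,-\nabla R(w_t)$. Examples include:

- GD with arbitrary positive step sizes, momentum and decoupled weight decay, with $\vartheta=1$;
- sign descent in the plane, with $\vartheta=1/\sqrt2$;
- full-batch Adam with stabilizer $\epsilon>0$, with $\vartheta=\epsilon/(\epsilon+\|\omega\|_\infty)$.

**Theorem 5 (Worst-case error).** *Consider the SSC loss.*

1. *On any separable distribution, every limit point of the class-wise errors of GD from zero, with $h\le1/\beta$, satisfies (2).*
2. *Let $(\alpha_+,\alpha_-)\in[0,1]^2$ satisfy (2) strictly, and let $\vartheta\in(0,1]$. There is a separable distribution in $\mathbb R^2$ on which every nonzero iterate of every $\vartheta$-descent sequence has class-wise errors exactly $(\alpha_+,\alpha_-)$.*
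3. *On the same distribution, run SGD from zero with deterministic step sizes $0<h_t\le h$ and $\sum_th_t=\infty$. With probability at least $1-2e^{-c/h}$, its class-wise errors equal $(\alpha_+,\alpha_-)$ for all large $t$. The constant $c>0$ does not depend on the step sizes.*

When $\pi_{\mathcal D}=1/2$, we have $I\le\min(M_+,M_-)$, because $\rho$ minimizes $\bar\pi\mathrm{KL}(\mu\|\cdot)+(1-\bar\pi)\mathrm{KL}(\nu\|\cdot)$. The supremum over separable distributions of the limiting error of GD is therefore
$$e^\star=\frac{I}{2\min\{\bar\pi\,\mathrm{KL}(\mu\|\nu),\ (1-\bar\pi)\,\mathrm{KL}(\nu\|\mu)\}}.\tag{3}$$

The proofs of the first two parts use only regularity and the tail bounds of Lemma 1. They also apply to the supervised sigmoid unit with squared error, for which $\omega=2\sigma'$ and $\varphi_y(z)=\sigma(-z)^2$. That classical model thus has critical margin $1/5$ and worst-case error exactly $1/4$.

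The same error occurs when features are learned. Call the problem *symmetric* if $\pi_{\mathcal D}=1/2$ and the multiset of pairs $(\rho_j,\pi_j)$ is invariant under $\pi\mapsto1-\pi$.

**Theorem 6 (ReLU networks).** *Consider a symmetric problem without pure sets, and the logit*
$$F(x)=\sum_{i=1}^ka_i\max(0,\langle w_i,x\rangle),\qquad x\in\mathbb R^2.$$
*Initialize all parameters as independent nondegenerate centered Gaussians. Train both layers by GD on the population SSC risk with any fixed step size, taking the derivative of the ReLU at zero to be zero. For all $\alpha\in[0,e^\star)$ and $\varepsilon>0$, there is a separable distribution on which, with probability at least $1-2(3/4)^k-\varepsilon$, the error equals $\alpha$ for all large $t$.*

### 3.4 A Nonnegative Loss That Can Be Trained

By Theorem 2, failure is caused by exponential decay of $\omega$. A bounded loss only needs $\omega$ to be integrable, so we choose
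$$\omega^\circ(z)=\frac1{(1+|z|)\log^2(e+|z|)}.$$
We combine it with unbiased linear pseudo-labels, in the spirit of Quadrianto et al. (2009) and Natarajan et al. (2013):
$$\tilde y_j=\bar\pi+\bar\pi(1-\bar\pi)\frac{\pi_j-\bar\pi}{s_\pi^2},\qquad s_\pi^2=\sum_j\rho_j(\pi_j-\bar\pi)^2.$$
Let $W$ vanish outside $(0,1)$ and satisfy $W(q)\,q(1-q)=\omega^\circ(z)/(U(1-q)+Vq)$ at $q=q(z)$. For a probability vector $g$, define
$$\ell^\circ(g,j)=\int_{\tilde y_j}^{\sum_ig_i\tilde y_i}(r-\tilde y_j)W(r)\,dr.$$
We apply this loss to $g=T(\sigma(z))$, leaving the model and the transition layer unchanged.

**Theorem 7 (Training guarantee).** *The loss $\ell^\circ$ is nonnegative, bounded and proper, and its composition with the transition layer has weight $\omega^\circ$. Let $\chi=1+s_\pi^{-2}$. Run $n\ge3$ steps of SGD from zero with $h=B/\sqrt{\chi n}$, and let $\hat w$ be uniform on $w_0,\dots,w_{n-1}$. Put $\Lambda=\log^2(e+B\sqrt{\chi n})$.*

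1. *If $\mathcal D$ has margin $\gamma$ and $B=(\log n)/\gamma$, then $\mathbb E\,\mathrm{err}(\hat w)\le4\Lambda B\sqrt{\chi/n}$.*
2. *If the class posterior is $\eta(x)=\sigma(\langle w^\star,x\rangle)$ with $\|w^\star\|\le B$, then $\mathbb E\,(\sigma(\langle\hat w,x\rangle)-\eta(x))^2\le2\Lambda B\sqrt{\chi/n}$.*

Thus $\tilde O(s_\pi^{-2}\gamma^{-2}\varepsilon^{-2})$ examples and steps give error $\varepsilon$. The U sets enter only through the variance of their priors.

## 4. Numerical Values

In a symmetric problem without pure sets, with $H$ the binary entropy, (3) becomes
$$e^\star=\frac{\log2-\sum_j\rho_jH(\pi_j)}{\sum_j\rho_j(2\pi_j-1)\log\frac{\pi_j}{1-\pi_j}}.$$
The table evaluates this formula for sets of equal size. The entries are worst-case values and are not experimental measurements.

| Class priors | Worst-case error $e^\star$ |
|---|---|
| $0.4,\ 0.6$ | 24.8% |
| Evenly spaced in $[0.1,0.9]$, $m\to\infty$ | 22.8% |
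| $0.1,\ 0.9$ | 20.9% |
| $0.01,\ 0.99$ | 14.1% |
| $0.001,\ 0.999$ | 9.9% |

The second row uses the range of priors in the experiments of Lu et al. (2021). For two sets with priors $\epsilon$ and $1-\epsilon$, we have $e^\star\sim\log2/\log(1/\epsilon)$ as $\epsilon\to0$. Nearly pure sets therefore remain far from labeled data in this respect.

## 5. Conclusions

For linear models on separable data, we found the margin above which SSC can always be trained and the exact worst-case error over all margins. The failure is due to the exponentially decaying weight created by the sigmoid and the transition layer. A different bounded proper loss removes it.

Our counterexamples are worst-case constructions for models without bias terms, and those approaching $e^\star$ use inputs of very different norms. They do not show how often the failure occurs in practice. Margins exactly equal to $\gamma_{\rm c}$, deeper networks, and repeated passes over a finite sample remain open.

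# Supplementary Material

## A. Proofs

Positive constants $c,C$ may change from line to line and never depend on time. We write $\xi=yx$, so that
$$-\nabla R(w)=\mathbb E[\psi_y(\langle w,\xi\rangle)\,\xi],$$
and we put $G(w)=\mathbb E\,\psi_y(\langle w,\xi\rangle)$.

### A.1 Proof of Lemma 1

Let $J(q)=\sum_j(\mu_j-\nu_j)^2/T_j$. We have $\ell'(z,j)=-q(1-q)(\mu_j-\nu_j)/T_j$. Since $\mu_j=T_j+(1-q)(\mu_j-\nu_j)$ and $\nu_j=T_j-q(\mu_j-\nu_j)$,
$$\sum_j\mu_j\ell'=-q(1-q)^2J,\qquad\sum_j\nu_j\ell'=q^2(1-q)J.$$
Using $\sigma(z)=Vq/(U(1-q)+Vq)$, we obtain (1) with
$$\omega=(U(1-q)+Vq)\,q(1-q)\,J(q).$$

Because $\mu\ne\nu$, the rational function $J$ is bounded away from zero on $(0,1)$. It has a simple pole at $1$ exactly when some $\mu_j=0$, a simple pole at $0$ exactly when some $\nu_j=0$, and no other pole in $[0,1]$. So $\omega$ is smooth in $q\in[0,1]$, which gives regularity and part 1.

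The functions $\pi_{\mathcal D}\varphi_+(z)$ and $\bar\pi\,\mathrm{KL}(\mu\|T(\sigma(z)))$ have the same derivative and vanish at $+\infty$, so they are equal. Similarly, $(1-\pi_{\mathcal D})\varphi_-(-z)=(1-\bar\pi)\mathrm{KL}(\nu\|T(\sigma(z)))$. Part 2 follows by taking limits, and by noting that $T(1/2)=\rho$ when $\pi_{\mathcal D}=1/2$.

Finally, $q\mu_j\le T_j$ and $(1-q)\nu_j\le T_j$. These give $|\ell'|\le1$ and
$$\sum_j\mu_j\ell'^2\le q(1-q)^2J,\qquad\sum_j\nu_j\ell'^2\le q^2(1-q)J.$$
Multiplying by $\bar\pi$ and $1-\bar\pi$, and integrating over $p_{\rm p}$ and $p_{\rm n}$, proves part 3. ∎

### A.2 Proof of Theorem 2

As $z\to\infty$, the definitions give
$$\psi_y(z)=e^{-(1+\lambda_y+o(1))z},\qquad\psi_y(-z)=e^{-(\lambda_{-y}+o(1))z}.\tag{4}$$

**Part 1.** The condition $\gamma>\gamma_{\rm c}$ means $\lambda_{\max}(1-\gamma)<2(1+\lambda_{\min})\gamma$. We can therefore choose $0<a<a'<1+\lambda_{\min}$, $b>\lambda_{\max}$ and $\theta\in(1,2)$ such that
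$$\zeta:=\frac{\theta b(1-\gamma)}{2a\gamma}<1.$$
Put
$$z_t=\langle w_t,\xi\rangle,\quad A_t=\langle u,w_t\rangle,\quad r_t=\frac{\log(t+2)}{a\gamma},\quad S_n=\sum_{t=1}^n(r_t-r_{t-1})A_t.$$

*Step 1: a norm bound.* This step is a variant of the comparison with a logarithmically scaled separator (Ji and Telgarsky, 2019).

Since $L\ge0$ is $\beta$-smooth and $h\le1/\beta$, the sequence $L(w_t)$ is nonincreasing and $\sum_t\|\nabla R(w_t)\|^2<\infty$. Also,
$$A_{t+1}-A_t\ge h\gamma G(w_t)\ge\gamma\|w_{t+1}-w_t\|.\tag{5}$$
If $A_t$ were bounded, then $w_t$ would converge and $G(w_t)$ would have a positive limit, contradicting (5). Hence $A_t\uparrow\infty$ and $S_n\to\infty$.

On $\{z_t\le\gamma r_t\}$ we have $z_t\le r_t\langle u,\xi\rangle$. On the complement, (4) gives $z_t\psi_y(z_t)\le C(t+2)^{-a'/a}$, which is summable in $t$. Expanding $\|w_{t+1}\|^2$ and summing yields
$$\|w_n\|^2\le C+2\sum_{t<n}r_t(A_{t+1}-A_t).$$
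Summation by parts turns this into
$$\|w_n\|^2\le C+2r_nA_n-2S_n.\tag{6}$$
Since $A_n\le\|w_n\|$ and $S_n\to\infty$, for all large $n$ we obtain
$$A_n\le\|w_n\|\le2r_n,\qquad S_n\le C+2r_n^2.\tag{7}$$

*Step 2: failure forces the norm to be large often.* Suppose that $L(w_t)\downarrow L_\infty>0$. Choose $Z>0$ with $\varphi_\pm(Z)\le L_\infty/2$. Since $\varphi_y(z)\le C(1+|z|)$, (7) implies $P(z_t\le Z)\ge c/r_t$ for large $t$.

Consider a large $t$ with $\|w_t\|^2\le\theta r_tA_t$. This inequality says that $w_t$ lies in the ball with center $\theta r_tu/2$ and radius $\theta r_t/2$. Hence $z_t\ge-\theta r_t(1-\gamma)/2$ almost surely. By (4), $\psi_y(z)\ge c\min(1,e^{bz})$ for $z\le Z$, so
$$G(w_t)\ge c\,(t+2)^{-\zeta}/r_t.$$
If this held for every $t\in[n/2,n]$, then (5) would give $A_{n+1}\ge cn^{1-\zeta}/\log n$, contradicting (7) for large $n$. So for every large $n$, some $t\in[n/2,n]$ satisfies $\|w_t\|^2>\theta r_tA_t$.

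*Step 3: the contradiction.* At such a time, (6) gives $S_t\le C+(1-\theta/2)r_tA_t$. Since $r_n-r_t\le C$,
$$S_n\le S_t+(r_n-r_t)A_n\le(1-\theta/2+o(1))\,r_nA_n.$$
As $\theta>1$, there is $p>2$ with $pS_n\le r_nA_n$ for all large $n$. By Bernoulli's inequality,
$$S_{n-1}=S_n-(r_n-r_{n-1})A_n\le S_n\Big(1-p\,\frac{r_n-r_{n-1}}{r_n}\Big)\le S_n\Big(\frac{r_{n-1}}{r_n}\Big)^p.$$
Thus $S_n/r_n^p$ is eventually positive and nondecreasing. This contradicts (7), so $L(w_t)\to0$.

**Part 2.** Define $K$ by $\gamma=1/(2K+1)$. The hypothesis gives $K>1/2$ and $K\lambda_{\max}>1+\lambda_{\min}$. Let
$$g=\frac1{\sqrt{K(2K+1)}}<1,\qquad\xi_1=(g,0),\qquad\xi_2=\big(-Kg,\sqrt{1-K^2g^2}\big).$$
The squared distance from the origin to the line through $\xi_1$ and $\xi_2$ is
$$\frac{g^2(1-K^2g^2)}{1+(2K+1)g^2}=\gamma^2.$$
So a unit normal $u$ of this line satisfies $\langle u,\xi_1\rangle=\langle u,\xi_2\rangle=\gamma$.

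Choose $y_0$ with $\lambda_{-y_0}=\lambda_{\max}$. Put mass $p\le\frac12\min_yP(y)$ on $(x,y)=(y_0\xi_2,y_0)$, and put the remaining mass of each class $y$ on $x=y\xi_1$.

Write $w_t=(s_t/g^2)\xi_1+Q_t\xi_2$. Both $s_t$ and $Q_t$ increase from zero, and $s_{t+1}-s_t\le h\|\omega\|_\infty$. Moreover,
$$\langle w_t,\xi_1\rangle=s_t-Kg^2Q_t,\qquad\langle w_t,\xi_2\rangle=Q_t-Ks_t.$$
The updates satisfy
$$s_{t+1}-s_t\ge ch\max_y\psi_y(s_t-Kg^2Q_t),\qquad Q_{t+1}-Q_t=hp\,\psi_{y_0}(Q_t-Ks_t).$$
By (4), there are $C,\epsilon>0$, independent of $p$, such that
$$Q_{t+1}-Q_t\le Cp\,e^{-\epsilon s_t}(s_{t+1}-s_t)\quad\text{whenever }Q_t\le1.$$
Since the increments of $s_t$ are bounded, summing gives $Q_{t+1}\le Cp\min(1,s_{t+1})$. For small $p$, induction shows that this holds for all $t$. It then gives $\langle w_t,\xi_1\rangle>0>\langle w_t,\xi_2\rangle$ for all $t\ge1$, so the error is always $p$. ∎

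### A.3 Proof of Lemma 4

For $z\ge0$, let
$$\Psi_1(z)=\sum_yP(y)(1-\alpha_y)\psi_y(z),\qquad\Psi_2(z)=\sum_yP(y)\alpha_y\psi_y(-z).$$
Then $\int_0^\infty(\Psi_1-\Psi_2)=L(0)-\sum_yM_y\alpha_y>0$. By Lemma 1, for $z\ge0$ we have $\psi_y(z)\ge ce^{-2z}$, and $\psi_y(-z)\le Ce^{-z}$ whenever $\alpha_y>0$. In particular, $\Psi_1\ge ce^{-2z}$ and $\Psi_2\le Ce^{-z}$.

*Step 1: comparison on intervals.* Choose $\theta\in(0,1)$ and $0<\epsilon<Z$ with $\int_0^\infty\Psi_2\le\theta\int_\epsilon^Z\Psi_1$. We claim that, for a sufficiently large $K\ge8$,
$$\int_l^r\Psi_2\le\theta\int_{l/K}^{Kr}\Psi_1\qquad\text{for all }0<l<r.\tag{8}$$
There are three cases.

- If $l/K\le\epsilon$ and $Kr\ge Z$, then (8) follows from the choice of $\epsilon$ and $Z$.
- If $Kr<Z$, the right side is at least $\theta K(r-l)\min_{[0,Z]}\Psi_1$. For large $K$, this exceeds $(r-l)\sup\Psi_2$.
- If $l/K>\epsilon$, the left side equals $\int_{l/K}^{r/K}K\Psi_2(Kz)\,dz$. For large $K$, we have $K\Psi_2(Kz)\le\theta\Psi_1(z)$ for all $z\ge\epsilon$.

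*Step 2: the distribution.* Given $y$, with probability $1-\alpha_y$ let $v$ be log-uniform on $[v_0,1/2]$. Otherwise let $-v$ be log-uniform on $[Kv_0,1/(2K)]$. Put $N=\log(1/(2v_0))$. For $s>0$, (8) gives
$$\begin{aligned}\mathbb E[v\psi_y(sv)]&=\frac1{sN}\int_{sv_0}^{s/2}\Psi_1-\frac1{s(N-2\log K)}\int_{sKv_0}^{s/(2K)}\Psi_2\\&\ge\Big(\frac1N-\frac\theta{N-2\log K}\Big)\frac1s\int_{sv_0}^{s/2}\Psi_1.\end{aligned}$$
Fix $v_0$ so small that $N>2\log K$ and the bracket is positive. Then $\mathbb E[v\psi_y(sv)]>0$ for all $s>0$, and also at $s=0$ by taking the limit.

*Step 3: perturbations.* Let $\tau\le v_0/4$ and $s\ge1$, so that $|z-sv|\le v_0s/2$. On $\{v<0\}$ we have $z\le-(K-1)v_0s$. On $\{v_0\le v\le2v_0\}$, which has positive probability, we have $0\le z\le3v_0s$. Hence
$$\mathbb E[\psi_y(z);v<0]\le Ce^{-7v_0s},\qquad\mathbb E[\psi_y(z);v>0]\ge ce^{-6v_0s}.$$
So $\mathbb E[v\psi_y(z)]\ge(v_0/2)\mathbb E\psi_y(z)$ for all $s\ge S$, where $S$ does not depend on $\tau$.

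On $[0,S]$, the continuous function $\mathbb E[v\psi_y(sv)]$ has a positive minimum. Replacing $sv$ by $z$ changes it by at most $\beta\tau(1+S)$. Since $\psi_y$ is bounded, sufficiently small $\tau$ and $c_0$ complete the proof. ∎

### A.4 Proof of Theorem 5

**Part 1.** We have $\gamma G(w_t)\le\|\nabla R(w_t)\|\to0$. Hence $P(|\langle w_t,\xi\rangle|\le Z)\to0$ for each $Z>0$, and
$$L(0)\ge L(w_t)\ge\sum_yP(y)\varphi_y(-Z)\,(\alpha_y(w_t)-o(1)).$$
Pass to a limit point and then let $Z\to\infty$.

**Part 2.** Take $v$ from Lemma 4 and set
$$x=y\,(v,\delta),\qquad\delta=\vartheta\min(\tau,c_0)/4.$$
This distribution has margin $\delta$ along the second axis. Write $w=(w^1,w^2)$ and consider the convex cone $\mathcal C=\{w:w^1\ge\vartheta\|w\|/2\}$.

For $w\in\mathcal C$ we have $|\langle w,\xi\rangle-w^1v|\le\tau w^1$. So every nonzero $w\in\mathcal C$ errs exactly on $\{v<0\}$. By Lemma 4, $-\nabla R(w)$ is a positive multiple of $(1,r)$ for some $r\in[0,\delta/c_0]$.

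If $w_0,\dots,w_t\in\mathcal C$, then $m_t$ has this form too. Thus $d_t^1+rd_t^2\ge\vartheta\|d_t\|$, where $r\le\vartheta/4$. It follows that $d_t\in\mathcal C$, and hence $w_{t+1}\in\mathcal C$.

**Part 3.** Let $X_t^\pm=w_t^1\pm w_t^2$, and let
$$\mathcal W=\{w:w^1\pm w^2\ge-\tau\}=\{w:|w^2|\le w^1+\tau\}.$$
For $w\in\mathcal W$, Lemma 4 applies to $z=\langle w,\xi\rangle$ with $s=\max(w^1,0)$. Condition on a past with $w_t\in\mathcal W$. By Lemmas 1 and 4, the increment $\Delta$ of either $X_t^\pm$ satisfies
$$|\Delta|\le h_t,\qquad\mathbb E\Delta\ge h_tc_0G(w_t)/2,\qquad\mathbb E\Delta^2\le h_t^2G(w_t).$$
Put $\theta=c_0/(4h)$. Since $e^{-r}\le1-r+r^2$ for $|r|\le1$,
$$\mathbb E\,e^{-\theta\Delta}\le1-\theta h_tc_0G(w_t)/4.$$
So the processes $e^{-\theta X_t^\pm}$, stopped on leaving $\mathcal W$, are nonnegative supermartingales starting at $1$. By the maximal inequality, the probability of ever leaving $\mathcal W$ is at most $2e^{-\theta\tau}$.

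On the event of never leaving, almost surely both $X_t^\pm$ converge in $[-\tau,\infty]$ and
$$\sum_th_tG(w_t)e^{-\theta X_t^\pm}<\infty.$$
If both limits were finite, $w_t$ would converge and this sum would diverge. Hence $w_t^1\to\infty$. Since $|\delta w_t^2|\le\tau(w_t^1+\tau)$, the iterates eventually err exactly on $\{v<0\}$. ∎

### A.5 Proof of Theorem 6

By symmetry, $\omega$ is even and $M_+=M_-$. Thus $\psi_+=\psi_-=:\psi$, and Lemma 1 gives $ce^{-2|z|}\le\psi(z)\le Ce^{-|z|}$. Take $v$ from Lemma 4 with $\alpha_\pm=\alpha$, and let $x=ry(v,\delta)$, with $r\le1$ and $\delta$ chosen below.

*Step 1: rescaling.* For a large $C_0$, the following holds with probability at least $1-2(3/4)^k-\varepsilon$. All initial parameters are at most $C_0$ in absolute value, and for each $\zeta\in\{\pm1\}$ some neuron has $\zeta a_i\ge1/C_0$ and $\zeta w_i^1\ge1/C_0$. We work on this event.

Multiplying all parameters by $\sqrt r$ turns the problem into one with data $x=y(v,\delta)$ and step size $hr$, which we rename $h$. The initial bounds become $\epsilon_0=\sqrt rC_0$ and $\epsilon_1=\sqrt r/C_0$. Fix $r$ so that $4k\epsilon_0^2\le\tau$ and $h\|\psi\|_\infty\le1/2$. We choose $\delta$ last, sufficiently small, and the constants $c,C$ below do not depend on it. Put $\kappa=2\delta/c_0$.

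*Step 2: the induction hypothesis.* Call $\{\zeta x^1>0\}$ *side $\zeta$*. Conditionally on either side, $v$ has its original law. Define
$$G_\zeta=\mathbb E[\psi(yF(x));\text{side }\zeta],\qquad D_\zeta=\mathbb E[v\psi(yF(x));\text{side }\zeta],\qquad\Gamma_\zeta(t)=h\sum_{i<t}G_\zeta(i).$$

A neuron $(a,w)$ is *aligned* with side $\zeta$ if $\zeta w^1>\kappa|w^2|$. It is then active exactly on that side, and we write $u=\zeta w^1$ and $b=\zeta a$. It is *settled* if also $b>0$. Let $s_\zeta$ be the sum of $ub$ over the neurons settled on side $\zeta$. For small $\delta$, we have $s_\zeta(0)\ge\epsilon_1^2$.

We prove by induction on time that
$$|yF(x)-vs_\zeta|\le\tau(1+s_\zeta)\quad\text{on side }\zeta,\qquad\zeta=\pm1.\tag{9}$$
Assume (9) at all times before $t$. At those times, Lemma 4 gives $D_\zeta\ge c_0G_\zeta$.

*Step 3: individual neurons.* An aligned neuron has $\Delta b=h(uD_\zeta+\zeta\delta w^2G_\zeta)$ and $\Delta w^2=h\delta aG_\zeta$. Its updates therefore satisfy
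$$\Delta u=hbD_\zeta,\qquad\tfrac12huD_\zeta\le\Delta b\le\tfrac32huD_\zeta,\qquad|\Delta w^2|\le\tfrac\kappa2|\Delta u|.\tag{10}$$
So a settled neuron stays settled, and $\Delta(ub)\ge hD_\zeta(b^2+u^2/2)\ge hD_\zeta ub$. Consequently,
$$s_\zeta(i+1)\ge(1+c_0hG_\zeta(i))\,s_\zeta(i)\qquad(i<t).\tag{11}$$

Next consider an unsettled neuron, with $N=\max(|a|,|w^1|,|w^2|)$, and let $G=G_++G_-$.

- If it is aligned and $b\le0$, then (10) keeps $|a|$ and $|w^1|$ at most $N$.
- If it is not aligned, then $|w^1|\le\kappa N$. The new $|w^1|$ is at most $\kappa N+N/4\le N$, and $|\Delta a|\le2\kappa hGN$.

In both cases $|\Delta w^2|\le\delta hGN$. Hence, up to and including the time at which it settles, every neuron has all its parameters bounded by
$$N_t=\epsilon_0\exp\big(2\kappa(\Gamma_+(t)+\Gamma_-(t))\big).$$

After it settles, (10) preserves $|w^2|\le N_t+u$ and $b\le N_t+2u$. For the latter, $\Delta b\le2\Delta u$ when $b\ge u$, and the new $b$ is at most $2u$ when $b<u$. Treating $u\ge N_t$ and $u<N_t$ separately gives $b|w^2|\le2ub+6N_t^2$.

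A settled neuron contributes $ubv+\delta aw^2$ to $yF(x)$ on its own side and nothing on the other. An unsettled neuron contributes at most $N_t^2$ in absolute value. Thus, at time $t$,
$$|yF(x)-vs_\zeta|\le2\delta s_\zeta+kN_t^2\quad\text{on side }\zeta.\tag{12}$$

*Step 4: comparing the two sides.* For $i<t$, (9) gives
$$ce^{-2s_\zeta(i)}\le G_\zeta(i)\le Ce^{-v_0s_\zeta(i)/2}.$$
The lower bound and (11) imply $s_\zeta(t)\ge ct\,e^{-2s_\zeta(t)}$. Hence
$$\log(t+3)\le C(1+s_\zeta(t)).\tag{13}$$

By the upper bound, the steps with $s_\zeta(i)>(2/v_0)\log(t+3)$ contribute at most $C$ to $\Gamma_\zeta(t)$. The other steps form an initial segment, on which (11) gives
$$\epsilon_1^2e^{c_0\Gamma_\zeta(i)/2}\le s_\zeta(i)\le(2/v_0)\log(t+3).$$
So $\Gamma_\pm(t)\le C+C\log\log(t+3)$. Together with (13), this shows that for both $\zeta$ and small $\delta$,
$$N_t^2\le\epsilon_0^2\big(C(1+s_\zeta(t))\big)^{C\kappa}\le2\epsilon_0^2(1+s_\zeta(t)).$$
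If $4\delta\le\tau$, substituting into (12) proves (9) at time $t$.

Finally, (13) shows that $s_\pm\to\infty$. By (9), $yF(x)$ has the sign of $v$ for all large $t$, so the error is $\alpha$. ∎

### A.6 Proof of Theorem 7

The loss is nonnegative by its form. It is bounded because $\int W\le\int\omega^\circ/\min(U,V)<\infty$. If $j$ has law $p$, the expected loss has derivative $(r-\sum_jp_j\tilde y_j)W(r)$ in $r=\sum_ig_i\tilde y_i$. So $g=p$ is a minimizer, and the loss is proper.

Direct calculation gives $\sum_j\mu_j\tilde y_j=1$ and $\sum_j\nu_j\tilde y_j=0$. Hence $\sum_jT_j\tilde y_j=q$, and the derivative of the composite loss is
$$\ell'(z,j)=\omega^\circ(z)\Big(\frac{1-\tilde y_j}{V}\sigma(z)-\frac{\tilde y_j}{U}\sigma(-z)\Big).$$
This satisfies (1) with weight $\omega^\circ$. Moreover,
$$\frac{\tilde y_j}U=\pi_{\mathcal D}\Big(1+\frac{(1-\bar\pi)(\pi_j-\bar\pi)}{s_\pi^2}\Big),\qquad\frac{1-\tilde y_j}V=(1-\pi_{\mathcal D})\Big(1-\frac{\bar\pi(\pi_j-\bar\pi)}{s_\pi^2}\Big).$$
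Both quantities are at most $\chi$ in absolute value, and their second moments under $\rho$ sum to at most $\chi$. So $|\ell'|\le\chi$ and $\mathbb E\,\ell'^2\le\chi$.

In particular, $\|w_t\|\le nh\chi=B\sqrt{\chi n}$. Every logit $z$ along the trajectory therefore satisfies
$$\omega^\circ(z)\ge\frac1{\Lambda(1+|z|)}.$$
We now use the comparator argument of Kakade et al. (2011). For $\|w^\star\|\le B$, telescoping $\mathbb E\|w_t-w^\star\|^2$ gives
$$\mathbb E\langle\nabla R(\hat w),\hat w-w^\star\rangle\le\frac{B^2}{2hn}+\frac{h\chi}2=B\sqrt{\chi/n}.\tag{14}$$

**Part 1.** Take $w^\star=Bu$, and let $z=\langle\hat w,\xi\rangle$. The left side of (14) is at least $\mathbb E[\sigma(-z)\omega^\circ(z)(\log n-z)]$. The integrand is

- at least $1/(2\Lambda)$ for $z\le0$;
- nonnegative for $0<z\le\log n$;
- at least $-(z-\log n)e^{-z}\ge-1/n$ for $z>\log n$.

Therefore $\mathbb E\,\mathrm{err}(\hat w)\le2\Lambda(B\sqrt{\chi/n}+1/n)\le4\Lambda B\sqrt{\chi/n}$.

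**Part 2.** For all real $z,z^\star$,
$$|\sigma(z)-\sigma(z^\star)|\le\frac{2|z-z^\star|}{1+|z|}.$$
This is immediate if $|z-z^\star|\ge(1+|z|)/2$. Otherwise, $\sigma'\le e^{-(|z|-1)/2}\le2/(1+|z|)$ between the two points.

With $z=\langle\hat w,x\rangle$ and $z^\star=\langle w^\star,x\rangle$, the left side of (14) equals
$$\mathbb E[\omega^\circ(z)(\sigma(z)-\sigma(z^\star))(z-z^\star)]\ge\frac1{2\Lambda}\,\mathbb E(\sigma(z)-\sigma(z^\star))^2.$$
Combining this with (14) proves the claim. ∎
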